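# A Short Primal Proof of the Pareto-Optimality of the Balinski Cut for the Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Watson and Rogers (2007) proved that the Balinski cut for the uncapacitated facility location problem is Pareto-optimal, meaning that no cut obtained from the dual of the Benders subproblem dominates it. They did so by solving the auxiliary linear program of Magnanti and Wong at any core point where the components of each open plant and each closed plant sum to more than one. Both the Pareto-optimality and this description of the cut are derived here from one observation: on an open set of fractional facility vectors, the right-hand side of the Balinski cut is the cost of a feasible shipping plan. The proof uses only weak duality and the fact that an affine function with a local minimum is constant. It covers every instance with at least two candidate plants, including those with tied costs.

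**Keywords**—Integer programming, Facility location, Benders decomposition, Pareto-optimal cuts

## 1. INTRODUCTION

A firm that designs a distribution system must weigh the cost of opening plants against the cost of shipping from them. The Uncapacitated Facility Location Problem (UFLP) is the basic model of this trade-off. In the decomposition method of Benders (1962), the shipping cost is bounded from below by cuts. Many different cuts are usually available at each iteration, and the choice among them affects convergence.

Balinski (1965) strengthened the standard cut by charging a penalty for closing an open plant. Magnanti and Wong (1981 and 1990) introduced Pareto-optimal cuts and showed that one can be found by solving an auxiliary linear program at a core point. For the UFLP they reduced this program to a piecewise linear maximization for each customer. Wentges (1996) obtained Pareto-optimal cuts for the capacitated problem under a mild assumption. Watson and Rogers (2007) proved that the Balinski cut is always Pareto-optimal. They eliminated variables from the auxiliary program, analyzed the two resulting families of constraints, found an optimum by an exchange argument, matched it with the Balinski coefficients, and then applied the theorem of Magnanti and Wong.

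Pearce and Forbes (2017) gave a direct proof of Pareto-optimality for single-customer cuts in a related network model, by listing integer points at which a cut is exact. The Balinski cut is a sum over all customers, and the examples in Section 5 show that neither a single-customer result nor the integer points at which the sum is exact would suffice for it.

In this paper, the theorem of Watson and Rogers is proven from the primal side. The Balinski cut is read as the cost of a shipping plan, and the plan is checked to be feasible. This one check replaces both the analysis of the auxiliary program and the appeal to the theorem of Magnanti and Wong. It also shows that the optimum of the auxiliary program is unique at the core points in question.

The ingredients have precedents. The plan is the familiar cheapest-first solution of the subproblem at a fractional point, used by Fischetti et al. (2017) and, for the $p$-median problem, by Durán et al. (2021). Papadakos (2008) obtained Pareto-optimal cuts by solving the subproblem at a core point. Sherali and Lunday (2013) replaced the auxiliary program by a small perturbation of the subproblem, and a perturbation of that kind is used below. Brandenberg and Stursberg (2021) studied Pareto-optimal and facet-defining cuts in general. The contribution here is the short argument that results when these ideas are applied to the Balinski cut. None of the cited results is assumed.

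The model and its cuts are described in Section 2, and the Balinski cut in Section 3. The proof is in Section 4. Three examples follow in Section 5 and a summary in Section 6.

## 2. THE UNCAPACITATED FACILITY LOCATION MODEL AND ITS CUTS

There are $m\ge 2$ candidate plants and $n$ customers. (With one plant there is no decision to make, and the Balinski penalty is undefined.) Opening plant $i$ costs $f_i\ge0$, and serving customer $j$ from it costs $c_{ij}\ge0$. Let $Y=\{0,1\}^m\setminus\{0\}$ be the set of feasible facility vectors.

**Problem UFLP**

$$\min\ \sum_{i,j}c_{ij}x_{ij}+\sum_i f_iy_i\qquad\text{s.t.}\quad \sum_i x_{ij}=1\ \ \forall j,\qquad 0\le x_{ij}\le y_i\ \ \forall i,j,\qquad y\in Y.$$

For fixed $y$ this is a linear program in $x$, whose dual constraints are

$$v_j-w_{ij}\le c_{ij},\qquad w_{ij}\ge0\qquad\forall i,j.\tag{1}$$

A *cut* is an inequality $z\ge L(y)$ for the total cost $z$, where $(v,w)$ satisfies Eq. (1) and

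$$L(y)=\sum_i f_iy_i+\sum_j L_j(y),\qquad L_j(y)=v_j-\sum_i w_{ij}y_i.\tag{2}$$

Given any $y$, possibly fractional, a *feasible plan* for customer $j$ is a choice of amounts $0\le x_{ij}\le y_i$ with $\sum_i x_{ij}=1$. For such a plan, Eq. (1) gives the weak duality inequality

$$L_j(y)\ \le\ \sum_i (v_j-w_{ij})x_{ij}\ \le\ \sum_i c_{ij}x_{ij}.\tag{3}$$

## 3. THE BALINSKI CUT AS A SHIPPING COST

Fix $\bar y\in Y$, with open plants $I_o$ and closed plants $I_c$. For customer $j$, let $q$ be a cheapest open plant, with ties broken arbitrarily, and put $\bar v_j=c_{qj}$. Write $a^+=\max\{a,0\}$. The *Balinski cut* constructed with $\bar y$ is $z\ge B(y)=\sum_i f_iy_i+\sum_jB_j(y)$, where

$$B_j(y)=c_{qj}+\Big(\min_{i\ne q}c_{ij}-c_{qj}\Big)^+(1-y_q)-\sum_{i\in I_c}(c_{qj}-c_{ij})^+y_i.\tag{4}$$

This is Eq. (21) of Watson and Rogers (2007), with its terms collected by customer. The second term is the penalty for closing $q$, and the third is the saving from opening cheaper plants. At least one of the two vanishes, so a set of plants $S$ and a plant $r\notin S$ may be chosen for each customer as follows.

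- If some plants are strictly cheaper than $q$, the penalty vanishes. Let $S$ be the set of these plants, all of which are closed, and let $r=q$.
- Otherwise the saving vanishes. Let $S=\{q\}$, and let $r$ be a cheapest plant other than $q$.

In both cases Eq. (4) becomes

$$B_j(y)=\sum_{i\in S}c_{ij}y_i+c_{rj}\Big(1-\sum_{i\in S}y_i\Big).\tag{5}$$

Thus $B_j(y)$ is the cost of shipping $y_i$ from each plant $i\in S$ and the remainder from plant $r$.

Since $c_{ij}\le c_{rj}$ for $i\in S$ and $c_{ij}\ge c_{rj}$ for $i\notin S$, Eq. (5) has the form of Eq. (2) with

$$v_j=c_{rj},\qquad w_{ij}=(c_{rj}-c_{ij})^+.\tag{6}$$

These values satisfy Eq. (1), so the Balinski cut is a cut.

## 4. PARETO-OPTIMALITY OF THE BALINSKI CUT

The following notions are due to Magnanti and Wong (1981).

**Definition 1.** A cut $z\ge L(y)$ *dominates* a cut $z\ge L'(y)$ if $L\ge L'$ on $Y$, with strict inequality somewhere. A cut that is dominated by no cut is *Pareto-optimal*. Since cuts are affine, replacing $Y$ by its convex hull gives the same definition.

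**Definition 2.** A *core point* is a point $y^o$ in the relative interior of the convex hull of $Y$. In particular, $y^o\in(0,1)^m$.

The Magnanti–Wong cut for $\bar y$ and $y^o$ is constructed from an optimal solution $(v,w)$ of the following program.

**Problem PO**

$$\max\ L(y^o)\qquad\text{s.t.}\quad\text{Eq. (1)},\qquad L_j(\bar y)=\bar v_j\ \text{ and }\ v_j\ge0\quad\forall j.$$

The condition that Watson and Rogers place on the core point is

$$y^o_q+y^o_p>1\qquad\text{for all }q\in I_o,\ p\in I_c.\tag{7}$$

Theorem 1 states that no other cut can match the Balinski cut at both $\bar y$ and such a point. Their result, Theorem 2, follows at once.

**Theorem 1.** Let $m\ge2$ and $\bar y\in Y$, and let $y^o\in(0,1)^m$ satisfy Eq. (7). If a cut has $L(\bar y)\ge B(\bar y)$ and $L(y^o)\ge B(y^o)$, then $L_j=B_j$ for every $j$.

**Proof.** Consider the open set

$$U=\Big\{y\in(0,1)^m:\ \sum_{i\in I_c}y_i<1,\quad y_q+y_i>1\ \text{ for all }q\in I_o\text{ and }i\ne q\Big\}.$$

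For $y\in U$, the plan in Eq. (5) is feasible for every customer. The remainder $1-\sum_{i\in S}y_i$ is positive because $S$ is either a single plant or a set of closed plants. It is less than $y_r$ because $S\cup\{r\}$ contains an open plant and at least one other plant. Hence Eq. (3) gives

$$L_j\le B_j\quad\text{on }U,\qquad\text{for every }j.\tag{8}$$

The point $y^*=(1-\frac1m)\bar y+\frac1m y^o$ belongs to $U$. Indeed, its closed components lie in $(0,\frac1m)$, its open components lie in $(\frac12,1)$, and $y^*_q+y^*_p=1+\frac1m(y^o_q+y^o_p-1)>1$ for $q\in I_o$ and $p\in I_c$.

Since $L$ and $B$ are affine, the hypotheses give $L(y^*)\ge B(y^*)$. Every inequality in Eq. (8) is therefore an equality at $y^*$. So each affine function $B_j-L_j$ has a local minimum of zero at $y^*$, and is identically zero. ∎

**Theorem 2** (Watson and Rogers, 2007)**.** Let $m\ge2$ and $\bar y\in Y$.

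a) The Balinski cut constructed with $\bar y$ is Pareto-optimal.

b) For every core point satisfying Eq. (7), the Magnanti–Wong cut is the Balinski cut. Moreover, Eq. (6) is the only optimal solution of Problem PO.

**Proof.** a) Suppose that a cut has $L\ge B$ on $Y$. The inequality then holds at $\bar y$ and at the average $y^o$ of the points of $Y$. Every component of this average equals $2^{m-1}/(2^m-1)\in(\frac12,1)$, so Eq. (7) holds. Theorem 1 gives $L=B$.

b) Eq. (6) is feasible for Problem PO, since $c_{rj}\ge0$ and $B_j(\bar y)=\bar v_j$ by Eq. (4). Any feasible solution that is at least as good has $L(\bar y)=B(\bar y)$ and $L(y^o)\ge B(y^o)$. By Theorem 1 it has $L_j=B_j$ for every $j$, so its coefficients are those of Eq. (6). ∎

Part b) contains both theorems of Watson and Rogers. Their Theorem 2 is the equality of the two cuts, and their Theorem 1 gives the values of $w_{ij}$ in Eq. (6) when $r=q$.

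The proof also has a polyhedral consequence. Consider the polyhedron of pairs $(y,z)$ for which the linear relaxation of Problem UFLP has a solution $(x,y)$ of cost at most $z$. The Balinski cut is valid for it by Eq. (3). The polyhedron contains every $(y,z)$ with $z\ge B(y)$ and $y$ in the nonempty open set $U$, so the cut defines one of its facets.

## 5. NUMERICAL EXAMPLES

The following examples are not needed for the proof. They mark the limits of Theorem 2 and of two other natural approaches to it. All fixed costs are zero.

**Example 1.** *Eq. (7) cannot be weakened without reference to the costs.* Suppose that $y^o_q+y^o_p\le1$ for some $q\in I_o$ and $p\in I_c$. Take one customer with cost 0 at $q$, cost 1 at $p$, and cost 2 elsewhere. Then $B(y)=1-y_q$. The cut with $L(y)=2-2y_q-y_p$ is also feasible for Problem PO, and

$$L(y^o)-B(y^o)=1-y^o_q-y^o_p\ge0.$$

Hence the Balinski cut is not the unique optimum, and it is not optimal at all if $y^o_q+y^o_p<1$.

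**Example 2.** *Validity of the total bound at integer points is not enough.* Let $m=n=3$ and $\bar y=(1,0,0)$, with $c_{ij}=1$ for $i=j$ and $c_{ij}=0$ otherwise. The Balinski cut is $z\ge1-y_2-y_3$. The true cost is 1 when exactly one plant is open and 0 when more are open. Thus $z\ge2-y_1-y_2-y_3$ is valid on $Y$, and it improves on the Balinski cut by $1-y_1$. By Theorem 2 it does not arise from Eq. (1). Definition 1 therefore cannot be widened to all inequalities valid on $Y$.

**Example 3.** *Pareto-optimality for each customer separately is not enough.* Let $m=4$, and let two customers both have costs $(0,1,2,3)$. For one customer, the Balinski cuts constructed with $(1,0,0,0)$ and $(0,0,0,1)$ have right-hand sides $1-y_1$ and $3-3y_1-2y_2-y_3$. Both are Pareto-optimal, and both are exact at $(1,0,0,0)$. Using one for each customer gives $z\ge4-4y_1-2y_2-y_3$. This is dominated by the cut $z\ge4-4y_1-2y_2$, which uses $L_j(y)=2-2y_1-y_2$ for both customers. The proof of Theorem 1 avoids this difficulty because one set $U$ serves all customers.

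## 6. SUMMARY AND FUTURE RESEARCH DIRECTIONS

For a UFLP with at least two plants, the right-hand side of the Balinski cut was shown to be the cost of a feasible shipping plan on an open set of facility vectors. Pareto-optimality follows by weak duality, as does agreement with the Magnanti–Wong cut at every core point satisfying Eq. (7). It would be of interest to learn whether similar plans give short proofs for the strengthened cuts of capacitated location and network design, where customers compete for capacity or are served along paths.
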